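\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the scope of the polar construction of maximal $p$-cyclically monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bueno and Cotrina proposed an algorithm for extending a finite $p$-cyclically monotone operator, and left open whether its output is always maximal $p$-cyclically monotone. For every $p\geq2$, we show that this holds for up to $p+1$ starting points and can fail for $p+2$. We also give explicit planar examples of every order $p\geq 2$ that are maximal for no other order. Finally, we prove that a maximal $p$-cyclically monotone operator can have a finite domain with more than one point exactly when $p\geq3$, and that for $p\geq2$ its domain can locally be any closed set.
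\end{abstract}

\section{Introduction}
Let $X$ be a real Hilbert space. An \emph{operator} $T:X\rightrightarrows X$ is regarded as a subset of $X\times X$, and $\dom(T)$ is the set of points where it has a value. We write $\co(A)$ for the convex hull of $A$, and $N_C(x)$ for the normal cone to a convex set $C$ at $x$. The \emph{cyclic sum} of a list of pairs $(z_0,z_0^*),\ldots,(z_r,z_r^*)$ is
\[
\sum_{j=0}^r\inner{z_{j+1}-z_j}{z_j^*},\qquad z_{r+1}=z_0.
\]
We call $T$ \emph{$p$-cyclically monotone} if every list of $p+1$ of its elements has non-positive cyclic sum. Repetitions are allowed, so shorter lists are covered too. If no larger operator has this property, $T$ is \emph{maximal $p$-cyclically monotone}. The case $p=1$ is ordinary monotonicity. Our indexing is that of \cite{BC}; the orders in \cite{BBBRW,BW} are larger by one.

Rockafellar \cite{R66,R70} proved that an operator which is $p$-cyclically monotone for all $p$ lies in the subdifferential of a proper lower semicontinuous convex function, and that such subdifferentials are maximal monotone. A fixed order behaves differently. Bartz, Bauschke, Borwein, Reich and Wang \cite{BBBRW} showed that maximal $2$-cyclical monotonicity does not imply maximal monotonicity, and Bauschke and Wang \cite{BW} gave an explicit example, defined on the boundary of a square. Bueno and Cotrina \cite{BC} developed this example into an algorithm that applies to any finite $p$-cyclically monotone operator. They obtained three further examples with $p=2$ and one with $p=3$, and left open whether the algorithm always returns a maximal $p$-cyclically monotone operator.

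Our first aim is to answer this question. The answer is negative for every $p\geq2$, already in the plane, and $p+2$ is the least number of starting points for which the algorithm can fail (Theorem~\ref{thm:main}). Our second aim is to go beyond individual examples. For each $p\geq2$ we compute an operator, defined on the boundary of a polygon, which is maximal $q$-cyclically monotone only for $q=p$ (Theorem~\ref{thm:polygon}). We determine the orders for which a maximal operator can have a non-trivial finite domain (Theorem~\ref{thm:finite}). We also show that, inside a ball, the domain can be prescribed to be any non-empty closed set (Theorem~\ref{thm:local}).

Section 2 contains the auxiliary results. Section 3 recalls the algorithm and establishes the threshold. The three families of examples are in Section 4. None of the proofs uses a computer.

\section{Technical Results}
The \emph{$p$-polar} $T^{\mu_p}$, introduced in \cite{BC19}, consists of the pairs $(z_0,z_0^*)$ that give a non-positive cyclic sum when followed by any $p$ elements of $T$.

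\begin{proposition}[{\cite{BC19}; see \cite[Proposition 2.1]{BC}}]\label{pro:polar}
For operators $S$ and $T$:
\begin{enumerate}
\item $T^{\mu_{p+1}}\subset T^{\mu_p}$, and $S\subset T$ implies $T^{\mu_p}\subset S^{\mu_p}$.
\item $T$ is $p$-cyclically monotone exactly when $T\subset T^{\mu_p}$, and maximal $p$-cyclically monotone exactly when $T=T^{\mu_p}$.
\end{enumerate}
\end{proposition}

The next two lemmas isolate arguments from \cite[Section 2]{BC} in the form we need.

\begin{lemma}\label{lem:segment}
Suppose $\inner{x-y}{x^*-y^*}=0$. When one entry of a list moves along the segment from $(x,x^*)$ to $(y,y^*)$, the cyclic sum varies affinely.
\end{lemma}
\begin{proof}
The only term that is not affine in the entry $(z,z^*)$ is $-\inner{z}{z^*}$. Its quadratic coefficient along the segment is $-\inner{x-y}{x^*-y^*}$.
\end{proof}

Let $S$ be $p$-cyclically monotone with domain $\{x_1,\ldots,x_n\}$, and let $C=\co(\dom(S))$. Define
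\begin{align}
h_k(z)&=\sup_{x^*\in S(x_k)}\inner{z-x_k}{x^*},\notag\\
M_i(z)&=\max_{i_1=i,\ i_2,\ldots,i_p}\Big\{\sum_{r=1}^{p-1}h_{i_r}(x_{i_{r+1}})+h_{i_p}(z)\Big\}.\label{eq:M}
\end{align}

\begin{lemma}\label{lem:M}
The functions $h_k$ and $M_i$ are convex and finite on $C$, and $M_i(x_i)\leq0$. Moreover,
\begin{equation}\label{eq:polar}
(z,z^*)\in S^{\mu_p}\iff \inner{x_i-z}{z^*}+M_i(z)\leq0\quad\text{for all }i.
\end{equation}
In particular, if a convex combination $z=\sum_i\alpha_ix_i$ belongs to $\dom(S^{\mu_p})$, then $\sum_i\alpha_iM_i(z)\leq0$.
\end{lemma}
\begin{proof}
Convexity is clear. Monotonicity makes each $h_k(x_j)$ finite, which gives finiteness on $C$. The expression in \eqref{eq:polar} is the supremum of the cyclic sums in which $(z,z^*)$ is followed by $p$ elements of $S$, the first of them based at $x_i$. Likewise, $M_i(x_i)$ is a supremum of cyclic sums in $S$. For the last claim, average \eqref{eq:polar} with weights $\alpha_i$.
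\end{proof}

We now introduce a family of planar operators. Let $p\geq2$ and $n=p+2$. Let $(x_j)_{j\in\Z}$ run $n$-periodically, in boundary order, through the vertices of a convex $n$-gon $C\subset\R^2$. Take real numbers $g_j$ with $g_{j+n}=g_j+\Gamma$, where $\Gamma>0$, and put
\begin{equation}\label{eq:P}
P_k=\{x^*\::\:\inner{x_j-x_k}{x^*}\leq g_j-g_k\ \text{ for } k-p\leq j\leq k+1\}.
\end{equation}
Each vertex has exactly one label $j$ in this range, and $P_{k+n}=P_k$. We call $P=\bigcup_k\{x_k\}\times P_k$ the \emph{spiral operator} of these data.

The outer normal $\nu$ to the edge $[x_k,x_{k+1}]$ satisfies $\inner{x_j-x_k}{\nu}<0$ for $k-p\leq j<k$. Hence the points of $P_k$ with equality at $j=k+1$ form a half-line. We denote its endpoint by $x_k^*$. It is the unique point of $P_k$ with equality both at $j=k+1$ and at some $j\in[k-p,k-1]$.

\begin{lemma}\label{lem:spiral}
Let $F=\{(x_k,x_k^*)\}_k$. Define $h_k$ and $M_i$ from $S=P$, and set $H_k=g_k+h_k$, so that $H_{k+n}=H_k+\Gamma$. Then:
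\begin{enumerate}
\item $P$ is $p$-cyclically monotone.
\item $F^{\mu_p}(x_k)\subset P_k$ for every $k$.
\item $\displaystyle\max_{i\leq k\leq i+p-1}H_k\leq g_i+M_i\leq\sup_{k\leq i+p-1}H_k$ for every $i\in\Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Label the successive vertices of a closed list by integers $k_0,\ldots,k_{p+1}$ with $k_r-p\leq k_{r+1}\leq k_r+1$. By \eqref{eq:P}, the cyclic sum is at most $g_{k_{p+1}}-g_{k_0}$. The integer $k_{p+1}-k_0$ is a multiple of $n$ and is at most $p+1<n$. So it is non-positive, and so is the sum.

2. Let $x^*\in F^{\mu_p}(x_k)$. For $k-p\leq j<k$, follow $(x_k,x^*)$ by the elements of $F$ with labels $j,\ldots,k-1$. This gives $\inner{x_j-x_k}{x^*}+g_k-g_j\leq0$. For $j=k+1$, take $l\in[k+1-p,k]$ at which $x_{k+1}^*$ attains equality, and use the labels $k+1,l,l+1,\ldots,k-1$. There are $1+k-l\leq p$ of them, and the same inequality results.

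3. For the upper bound, label the vertices in \eqref{eq:M} as in item 1, starting from $i$. For the lower bound, use the indices $i,i+1,\ldots,k,k,\ldots,k$ and the equalities $h_j(x_{j+1})=g_{j+1}-g_j$.
\end{proof}

\section{The algorithm}
The input of the algorithm of \cite{BC} is a $p$-cyclically monotone operator $T_0=\{(x_k,x_k^*)\}_{k=1}^n$, whose elements are the \emph{starting points}. One computes
\[
T_k=T_{k-1}\cup\big(\{x_k\}\times T_{k-1}^{\mu_p}(x_k)\big)\quad(1\leq k\leq n),\qquad T_{n+1}=T_n^{\mu_p},
\]
and the output is $T_{n+1}$. Write $C=\co\{x_1,\ldots,x_n\}$.

\begin{proposition}[{\cite[Proposition 3.1]{BC}}]\label{pro:BC}
The operator $T_n$ is $p$-cyclically monotone, $\dom(T_{n+1})\subset C$, and $T_{n+1}(x_k)=T_n(x_k)$ for all $k$.
\end{proposition}

By Proposition~\ref{pro:polar}, every $p$-cyclically monotone operator $T$ satisfies
\begin{equation}\label{eq:ext}
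T_n\subset T\quad\Longrightarrow\quad T\subset T^{\mu_p}\subset T_{n+1}.
\end{equation}
In particular, if such a $T$ contains $T_{n+1}$, then $T=T_{n+1}$ and it is maximal.

\begin{lemma}\label{lem:Tn}
If the starting points are the pairs $(x_k,x_k^*)$ of a spiral operator $P$, taken in any order, then $T_n=P$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:spiral} gives $T_n(x_k)\subset T_0^{\mu_p}(x_k)\subset P_k$. Then \eqref{eq:ext} gives $P_k\subset T_{n+1}(x_k)=T_n(x_k)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\geq2$ and $\dim X\geq2$.
\begin{enumerate}
\item If $n\leq p+1$, then $T_{n+1}$ is the subdifferential of a proper lower semicontinuous convex function. In particular, it is maximal $p$-cyclically monotone.
\item There are $n=p+2$ starting points for which, in every order, $T_{n+1}$ is not even monotone.
\end{enumerate}
Thus the algorithm succeeds on all inputs with at most $n$ points if, and only if, $n\leq p+1$.
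\end{theorem}
\begin{proof}
1. A cyclic sum with a repeated base point splits into two shorter cyclic sums. Since $T_n$ has at most $p+1$ base points, all its cyclic sums are non-positive. By Rockafellar's theorem there are numbers $f_i$ such that $\inner{x_j-x_i}{x^*}\leq f_j-f_i$ whenever $x^*\in T_n(x_i)$. Define
\[
f(z)=\min\Big\{\sum_i\alpha_if_i\::\:\alpha_i\geq0,\ \sum_i\alpha_i=1,\ \sum_i\alpha_ix_i=z\Big\}
\]
on $C$, and $f=+\infty$ elsewhere. This function is convex and lower semicontinuous, $f(x_i)=f_i$, and $T_n\subset\partial f$. By \eqref{eq:ext}, $\partial f\subset T_{n+1}$, and hence $\partial f(x_i)=T_n(x_i)$.

Take $(z,z^*)\in T_{n+1}$ and $(y,y^*)\in\partial f$, and let $\alpha$ attain the minimum defining $f(y)$. The non-negative numbers $f_i-f(y)-\inner{x_i-y}{y^*}$ have $\alpha$-average zero. So $y^*\in\partial f(x_i)=T_n(x_i)$ whenever $\alpha_i>0$, and
\[
\inner{z-y}{z^*-y^*}=\sum_i\alpha_i\inner{z-x_i}{z^*-y^*}\geq0.
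\]
As $\partial f$ is maximal monotone, $(z,z^*)\in\partial f$. Therefore $T_{n+1}=\partial f$.

2. We may take $X=\R^2$: when all base points lie in a plane, the components of the values orthogonal to it affect no cyclic sum. Consider the spiral operator with
\[
x_j=(j,j(j-1))\quad(0\leq j\leq p+1),\qquad g_0=0,\quad g_j=j-1\quad(1\leq j\leq p+1),
\]
and $\Gamma=2$. By Lemma~\ref{lem:Tn}, its starting points give $T_{n+1}=P^{\mu_p}$. Note that $x_{-p}=x_2$ with $g_{-p}=-1$, that $x_{1-p}=x_3$ with $g_{1-p}=0$, and that $g_i\geq1$ for $2-p\leq i\leq-1$.

Let $z=(3/4,y)\in C$, where $1/8\leq y\leq1/4$. We bound each $H_k(z)$ by means of \eqref{eq:P}.
\begin{itemize}
\item From $z-x_0=(\frac34-y)(x_1-x_0)+\frac y2(x_2-x_0)$ we get $H_0(z)\leq-y/2$.
\item From $z-x_1=(\frac14+\frac y3)(x_0-x_1)+\frac y6(x_3-x_1)$ we get $H_1(z)\leq0$.
\item For $2\leq k\leq p$, the vector $z-x_k$ is a non-negative combination of the vectors $x_{k\pm1}-x_k$, whose first coordinates are $g_{k\pm1}-g_k$. Hence $H_k(z)\leq g_k+\frac34-k=-\frac14$.
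\item The point $z$ is a convex combination of $x_{-1}$, $x_1$ and $x_0$, with weights $\frac{y}{p(p+1)}$ on $x_{-1}$ and $\frac34-\frac yp$ on $x_1$. The corresponding heights in \eqref{eq:P}, for $k=-1$, are $p-2$, $-2$ and $0$. Hence $H_{-1}(z)\leq\frac{3y}{p+1}-\frac32\leq-\frac54$.
\item For $k\leq-2$, these bounds and $H_{k}=H_{k+n}-2$ give $H_k(z)\leq-2$.
\end{itemize}
Lemma~\ref{lem:spiral} now yields $M_{-p}(z)\leq-1/4$, $M_{1-p}(z)\leq-1/16$, $M_i(z)\leq-1$ for $2-p\leq i\leq-1$, and $M_0(z),M_1(z)\leq0$. The second coordinate of $x_i$ vanishes for $i=0,1$ and never exceeds $p(p+1)$. So, by \eqref{eq:polar}, both
\[
\Big(\big(\tfrac34,\tfrac14\big),(0,0)\Big)\qquad\text{and}\qquad\Big(\big(\tfrac34,\tfrac18\big),\big(0,\tfrac1{16p(p+1)}\big)\Big)
\]
belong to $T_{n+1}$. These two pairs violate monotonicity.
\end{proof}

\begin{remark}
For $p=2$, the input in item 2 assigns to the points $(0,0)$, $(1,0)$, $(2,2)$, $(3,6)$ the values $(0,-1/2)$, $(3,-1)$, $(1,0)$, $(-2,1)$, respectively.
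\end{remark}

\section{Examples}
The first two families below are outputs of the algorithm. The third is obtained by Zorn's Lemma from an explicit operator, as was the example in \cite{BBBRW}.

\subsection{A planar example of every order}
This family is modelled on the pentagon of \cite[Section 5.3]{BC}. Let $p\geq2$. Put $t_0=0$, and let $t_1,t_2,\ldots$ be the Fibonacci numbers $1,2,3,5,\ldots$ The starting points are $x_k=(t_k,t_k^2)$, $0\leq k\leq p+1$, with values
\[
x_0^*=(2,-1),\qquad x_k^*=\frac{(t_k+t_{k+1},-1)}{t_kt_{k+1}}\quad(1\leq k\leq p),\qquad x_{p+1}^*=0.
\]
Let $n=p+2$, and let $P$ be the spiral operator with these vertices and $g_j=\lceil j/n\rceil$. Put $v_0=x_1^*$, $v_p=0$, and $v_k=x_k^*$ for the other $k\in[0,p+1]$. Define $T$ on the boundary of $C$ by $T(x_k)=P_k$ and
\[
T(z)=(1-t)x_k^*+tv_k+N_C(z)\quad\text{for }z=(1-t)x_k+tx_{k+1},\ 0<t<1.
\]

\begin{theorem}\label{thm:polygon}
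These starting points give $T_{n+1}=T$. The operator $T$ is maximal $q$-cyclically monotone if, and only if, $q=p$.
\end{theorem}
\begin{proof}
For $0\leq j\leq p+1$ and $1\leq k\leq p$,
\[
\inner{x_j}{x_0^*}=t_j(2-t_j),\qquad \inner{x_j}{x_k^*}=1-\frac{(t_j-t_k)(t_j-t_{k+1})}{t_kt_{k+1}}.
\]
The second quantity is at most $1$. It equals $1$ for $j=k,k+1$, vanishes for $j=0,k+2$, and is negative for $j>k+2$. It follows that the $x_k^*$ are the endpoints described before Lemma~\ref{lem:spiral}, so $T_n=P$. It also follows that $v_k\in P_{k+1}$ and
\begin{equation}\label{eq:edge}
\inner{x_{k+1}-x_k}{v_k-x_k^*}=0\qquad(0\leq k\leq p+1).
\end{equation}
Deleting the normal cone terms does not decrease a cyclic sum in $T$. By \eqref{eq:edge} and Lemma~\ref{lem:segment}, the entries can then be moved, one at a time, into $P$ without decreasing the sum. Hence $T$ is $p$-cyclically monotone.

We next prove $T_{n+1}\subset T$. Let $(z,z^*)\in T_{n+1}$, where $z\in C$ is not a vertex, and put $o_i=\inner{x_i-z}{z^*}$. We have $H_k(z)\geq\inner{z}{x_k^*}$ for $1\leq k\leq p$, and $H_{p+1}(z)\geq1$. So \eqref{eq:polar} and Lemma~\ref{lem:spiral} give
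\begin{equation}\label{eq:o}
\begin{gathered}
o_0\leq-\inner{z}{x_k^*}\quad(1\leq k\leq p-1),\\
o_1\leq1-\inner{z}{x_1^*},\qquad o_i\leq0\quad(2\leq i\leq p+1).
\end{gathered}
\end{equation}
Write $z$ as a convex combination $\alpha_0x_0+\alpha_jx_j+\alpha_{j+1}x_{j+1}$ with $1\leq j\leq p$. Using \eqref{eq:o} with $k=\min\{j,p-1\}$,
\[
0=\alpha_0o_0+\alpha_jo_j+\alpha_{j+1}o_{j+1}\leq
\begin{cases}
-\alpha_0\alpha_2,&j=1,\\
-\alpha_0(1-\alpha_0),&1<j<p,\\
-\alpha_0\alpha_p,&j=p.
\end{cases}
\]
In each case $z$ lies on an edge, say $z=(1-t)x_k+tx_{k+1}$. Put $\bar z^*=(1-t)x_k^*+tv_k$. The pair $(z,z^*)$ is monotonically related to $(x_k,x_k^*)$ and $(x_{k+1},v_k)$, so $z^*-\bar z^*$ is orthogonal to the edge, by \eqref{eq:edge}. It belongs to $N_C(z)$ as soon as $o_i\leq\inner{x_i-z}{\bar z^*}$ for one vertex $x_i$ off the edge. This inequality follows from \eqref{eq:o} with the following choices:
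\[
\begin{array}{c|cccc}
k&0&1,\ldots,p-1&p&p+1\\\hline
i&2&0&0&p\\
\inner{x_i-z}{\bar z^*}&0&-1&t-1&0
\end{array}
\]
Thus $T_{n+1}\subset T$. By \eqref{eq:ext}, $T=T_{n+1}$ is maximal $p$-cyclically monotone.

The $p+2$ starting points have cyclic sum $1$, which excludes $q>p$. For $q<p$, consider $(x_0,x_1^*)$. It is not in $T$, because $\inner{x_2}{x_1^*}=1>0$. However, $\inner{x_j-x_0}{x_1^*}\leq g_j-g_0$ for $1-p\leq j\leq2$. Follow this pair by $p-1$ elements of $T$, and move them into $P$ as above. The labels in the proof of Lemma~\ref{lem:spiral} now advance by at most $2+(p-1)<n$, so the cyclic sum is non-positive. Hence $(x_0,x_1^*)\in T^{\mu_{p-1}}\subset T^{\mu_q}$, and $T\neq T^{\mu_q}$.
\end{proof}

By Theorem~\ref{thm:main}, fewer than $p+2$ starting points cannot produce such an operator.

\subsection{Maximal operators with finite domain}
Every example in \cite{BW,BC} has line segments in its domain. We show that the domain can consist of isolated points only.

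\begin{theorem}\label{thm:finite}
There exists a maximal $p$-cyclically monotone operator, on some Hilbert space, whose domain is finite and has at least two points if, and only if, $p\geq3$. For $p\geq3$ the algorithm produces one, with $T_{n+1}=T_n$.
\end{theorem}

\begin{proof}[Proof of necessity]
Let $p\leq2$, and suppose that $T=T^{\mu_p}$ has domain $\{x_1,\ldots,x_n\}$ with $n\geq2$. We may assume that $x_1$ is an extreme point of $C$. By \eqref{eq:polar}, each $T(x_k)$ is a polyhedron, so the suprema $h_k(x_j)$ are attained. Moreover,
\begin{equation}\label{eq:strict}
h_1(x_k)+h_k(x_1)<0\qquad(k\neq1).
\end{equation}
Indeed, in case of equality Lemma~\ref{lem:segment} would put the segment $[x_1,x_k]$ in $\dom(T^{\mu_p})$.

The polyhedron $T(x_1)$ is defined by the inequalities $\inner{x_i-x_1}{x^*}+M_i(x_1)\leq0$, $i\neq1$. It has interior points, because $x_1$ is extreme. Choose $x^*$ in the relative interior of one of its facets. The points $x_i$ whose inequalities are active at $x^*$ lie on a single ray from $x_1$; let $x_2$ be the nearest one. Put $z=(1-t)x_1+tx_2$, and consider the convex functions $\varphi_i=\inner{x_i-\cdot}{x^*}+M_i$. For small $t>0$:
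\begin{itemize}
\item If $i\neq1$ is inactive, then $\varphi_i(x_1)<0$, so $\varphi_i(z)<0$ by convexity.
\item If $i\neq1$ is active, then $z\in[x_1,x_i]$ and $\varphi_i\leq0$ at both endpoints, so $\varphi_i(z)\leq0$.
\item Since $p\leq2$, we have $\varphi_1(z)\leq\max_k\{\inner{x_1-z}{x^*}+h_1(x_k)+h_k(z)\}$. The terms with $k\neq1$ are negative, by \eqref{eq:strict} and convexity. The term with $k=1$ is $t\big(h_1(x_2)-\inner{x_2-x_1}{x^*}\big)=0$.
\end{itemize}
So $(z,x^*)\in T^{\mu_p}=T$ for all small $t$, a contradiction.
\end{proof}

Now let $p\geq3$, $\tau=(p-1)/2$ and $\eta=10^{-3}$. Consider the group $V=(\Z/3p\Z)^{13}$ with its standard generators $e_a$, $a\in\Z/13\Z$. All relations among generators used below have coefficients of absolute value less than $3p$, so they can be read in $\Z^{13}$. Let $U_l$ be the set of sums of $l$ generators, with repetitions allowed. Write $a\succ b$ when $a-b\in\{1,\ldots,6\}$. Define $w:V\to[-p,1]$ by
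\[
w(d)=\begin{cases}
0,&d=0,\\
1,&d\in U_1,\\
-\max\{l,\tau+\eta\},&-d\in U_l,\ 1\leq l\leq p,\\
-\tau+\eta,&p=3\text{ and }d=e_b-2e_a\text{ with }a\succ b,\\
-\tau-\eta,&\text{otherwise.}
\end{cases}
\]
We call the elements in the fourth line \emph{special}. The starting points are the canonical vectors $x_i$ of $X=\R^V$, with values $x_i^*=(w(j-i))_{j\in V}$. Thus $\inner{x_j-x_i}{x_i^*}=w(j-i)$.

\begin{proof}[Proof of sufficiency]
\emph{The input is $p$-cyclically monotone.} Take at most $p+1$ non-zero elements of $V$ with sum zero. We must show that their total weight under $w$ is non-positive. Call those outside $U_1$ \emph{jumps}. There is at least one jump, and jumps have negative weight. If there is exactly one, along with $l$ generators, its weight is at most $-l$. If there are at least two and some jump is not special, the total is at most $(p-1)-(\tau+\eta)-(\tau-\eta)=0$.

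In the remaining case $p=3$, and a positive total would require two special jumps and two generators:
\[
(e_b-2e_a)+(e_{b'}-2e_{a'})+e_c+e_{c'}=0.
\]
This forces $b=a'$ and $b'=a$. Then $a\succ a'\succ a$, which is impossible.

\emph{Lower bounds for $M_i$.} Define $h_k$ and $M_i$ from $S=T_n$. Let $z=\sum_i\alpha_ix_i\in\dom(T_{n+1})\subset C$, so that $\Phi:=\sum_i\alpha_iM_i(z)\leq0$. It suffices to show that $z$ is a vertex, for then $T_n^{\mu_p}=T_n$ by Proposition~\ref{pro:BC}. The indices $i,i+e_a,\ldots,i+(p-1)e_a$ in \eqref{eq:M} give
\[
M_i(z)\geq\sum_j\alpha_jR_a(j-i),\qquad R_a(d):=p-1+w\big(d-(p-1)e_a\big).
\]
Here $R_a(0)=0$ and $R_a\geq-1$. If $R_a(d)<\tau-\eta$, then $u=(p-1)e_a-d$ is a sum of at most $p$ generators. If this also happens for an index $a'\neq a$, comparing the two sums shows that $e_a$ occurs at least $p-1$ times in $u$. Then $d=0$ or $-d\in U_1$.

Let $R_A$ be the average of $R_a$ over a set $A$ of six indices. We have shown that
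\[
R_A(d)\geq\gamma:=\frac{5(\tau-\eta)-1}{6}\qquad\text{if }d\neq0\text{ and }-d\notin U_1.
\]
For any choice of such sets $A_i$,
\begin{equation}\label{eq:Phi}
0\geq\Phi\geq\sum_{i,j}\alpha_i\alpha_jR_{A_i}(j-i).
\end{equation}

\emph{The case $p\geq4$.} Now $\gamma>1$, and each unordered pair $i\neq j$ contributes at least $(\gamma-1)\alpha_i\alpha_j$ to \eqref{eq:Phi}. Hence $z$ is a vertex.

\emph{The case $p=3$.} Now $\gamma\geq1/2$. Also $R_a(e_b)=1+\eta$ if $a\succ b$, and $R_a(e_b)=1-\eta$ otherwise. Call $i$ and $j$ \emph{adjacent} if $j-i\in\pm U_1$. This graph is $26$-regular and has no triangles. After translating the labels, we may assume that $\alpha_0$ is the largest coefficient. Put
\[
s=\sum_b\alpha_{e_b},\qquad s'=\sum_b\alpha_{-e_b},\qquad m=\max_b\alpha_{e_b},\qquad \nu=1-\alpha_0-s-s'.
\]
Let $Q\geq\alpha_0\nu$ be the sum of $\alpha_i\alpha_j$ over the unordered pairs of distinct non-adjacent elements. Choose $A_{-e_b}=\{a:a\succ b\}$ for every $b$, and $A_0=\{a:a\succ b_0\}$, where $\alpha_{e_{b_0}}=m$. The other $A_i$ are arbitrary.

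The non-adjacent pairs contribute at least $Q$ to \eqref{eq:Phi}. An adjacent pair contributes at least $-\eta\alpha_i\alpha_j$, and the pairs $\{-e_b,0\}$ and $\{0,e_{b_0}\}$ contribute at least $\eta\alpha_i\alpha_j$. An adjacent pair that avoids $0$ has a member not adjacent to $0$, so the products $\alpha_i\alpha_j$ over such pairs add up to at most $26\alpha_0\nu$. Therefore
\[
0\geq\alpha_0\big(\nu/2+\eta(s'+2m-s)\big),
\]
and so
\begin{equation}\label{eq:masses}
\nu\leq2\eta s,\qquad s'\leq s,\qquad m\leq s/2.
\end{equation}
It remains to prove that $s=0$, since then $z=x_0$.

By Proposition~\ref{pro:BC} and \eqref{eq:polar}, the set $T_n(x_k)$ is defined by $\inner{x_j-x_k}{x^*}\leq-M_j(x_k)$, $j\neq k$. The $x_j$ are affinely independent, so one point attains equality in all of these. Hence $h_k(z)=\sum_j\alpha_jh_k(x_j)$, and $h_k(x_j)=-M_j(x_k)$ for $j\neq k$. Also $w(j-k)\leq h_k(x_j)\leq-w(k-j)$, so $|h_k(x_j)|\leq3$. We obtain new bounds $M_i(z)\geq\sum_j\alpha_jB_{ij}$ as follows.
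\begin{itemize}
\item For $i=0$, take $B_{0j}=h_0(x_j)\geq w(j)$.
\item For $i$ adjacent to $0$, keep $B_{ij}=R_{A_i}(j-i)$.
\item For any other $i$, take indices attaining $M_i(x_0)$ in \eqref{eq:M}, and let $k$ be the last of them. They give $B_{ij}=-h_0(x_i)-h_k(x_0)+h_k(x_j)$.
\end{itemize}
Then $B_{ij}\geq-9$. Moreover $B_{0j}+B_{j0}\geq0$ for all $j$: this sum is at least $1-1$ for $j=e_b$, at least $(-1-\eta)+(1+\eta)$ for $j=-e_b$, and zero otherwise.

Distinct neighbours of $0$ are non-adjacent. So the terms of $\sum_{i,j}\alpha_i\alpha_jB_{ij}$ in which both indices are neighbours of $0$ add up to at least $(s^2-ms)/2\geq s^2/4$. The remaining terms with $i,j\neq0$ have total weight at most $2\nu(s+s'+\nu)\leq12\eta s^2$, by \eqref{eq:masses}. Thus $0\geq\Phi\geq(1/4-108\eta)s^2$, and $s=0$.
\end{proof}

\begin{remark}
We have not tried to lower the dimension $(3p)^{13}$, and we do not know whether such an operator exists in the plane.
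\end{remark}

\subsection{Prescribing the domain inside a ball}
The domain of a maximal monotone operator on a Hilbert space has convex closure. For $p\geq2$ no local version of this property survives. For instance, the domain can meet a disc in a Cantor set.

\begin{theorem}\label{thm:local}
Let $p\geq2$ and $\dim X\geq2$, and let $K$ be a non-empty closed subset of the closed unit ball $B$. There is a maximal $p$-cyclically monotone operator $T$ with $\dom(T)\cap B=K$.
\end{theorem}
\begin{proof}
We construct a $p$-cyclically monotone $S$ with $K\subset\dom(S)$ and $\dom(S^{\mu_p})\cap B\subset K$. Any maximal $p$-cyclically monotone extension of $S$ lies in $S^{\mu_p}$, and so has the required property.

\emph{Three polygons.} Write $X=\mathbb C\oplus Y$, with $\inner{a}{b}=\operatorname{Re}(\bar ab)$ on $\mathbb C$. Put $N=p+1$, $A=e^{\mathrm i\pi/N}$, $\omega=A^2$ and $\kappa=A+\bar A\geq1$. Multiplication by $A$ is the $p$-cyclically monotone rotation of Asplund \cite{A}. Indeed, if $z_j=\sum_{k=0}^p\zeta_k\omega^{jk}$, then
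\begin{equation}\label{eq:rot}
\sum_{j=0}^p\inner{z_{j+1}-z_j}{Az_j}=N\sum_{k=0}^p|\zeta_k|^2\Big(\cos\frac{(2k-1)\pi}{N}-\cos\frac\pi N\Big)\leq0,
\end{equation}
with equality exactly when $z_j=\zeta_0+\zeta_1\omega^j$.

Choose $v_1,v_2,v_3\in\mathbb C$ linearly independent over the countable field $\mathbb Q(\omega)$, with $0$ in the interior of their convex hull. For a large $L$, put $a_j^l=Lv_l(\omega^j-1)$, where $0\leq j\leq p$ and $l=1,2,3$. These are three regular $N$-gons with common vertex $0$.

Up to cyclic shifts, they are the only non-constant lists of these points with equality in \eqref{eq:rot}. To see this, note that such a list has distinct entries and satisfies $z_2-(1+\omega)z_1+\omega z_0=0$. By independence, $z_0,z_1,z_2$ belong to one of the three polygons. Three vertices determine a regular $N$-gon, which proves the claim.

\emph{The operator $S$.} Fix $l$ and omit it from the notation. The vector $u=A(a_{p-1}-a_p)=\bar Aa_p$ satisfies $\inner{u}{a_p}>0$. So there is a symmetric positive definite real-linear map $D$ of $\mathbb C$, independent of $L$, with $Du=\kappa a_p$. For $\xi=(c,s)\in B$, define $\psi(\xi)=\frac12\operatorname{dist}(\xi,K)^2$ and
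\[
\beta(\xi)=Dc+r(\xi),\qquad r(\xi)=\frac{\psi(\xi)-\frac\kappa2|c|^2+\kappa\inner{Dc}{c}}{\inner{u}{u-\kappa c}}\,u.
\]
Since $|u|$ is proportional to $L$, the supremum norm and the Lipschitz constant of $r$ on $B$ are $O(1/L)$. By construction,
\begin{equation}\label{eq:beta}
\inner{\beta(\xi)}{u-\kappa c}-\kappa\inner{a_p}{c}=\psi(\xi)-\tfrac\kappa2|c|^2.
\end{equation}
Let $S$ be the union of the following pieces, those in the last two lines being taken for each $l$:
\begin{align*}
S_0&=\{((c,s),(Ac,s))\::\:(c,s)\in K\},\\
S_j&=\{((a_j,s),(Aa_j,s))\::\:s\in Y,\ \|s\|\leq1\}\qquad(1\leq j\leq p-1),\\
S_p&=\{((a_p+\beta(\xi),s),(Aa_p+\kappa c,s))\::\:\xi=(c,s)\in B\}.
\end{align*}
We call $a_j$ the \emph{centre} of $S_j$.

Follow a pair $((y,s_0),(Ay,s_0))$ by one element of each of $S_1,\ldots,S_p$, all for the same $l$. Let their $Y$-components be $s_1,\ldots,s_p$, and let the last one have parameter $\xi=(c,s_p)$. The centres have cyclic sum zero, and $\bar Aa_1+Aa_p=0$. So the $\mathbb C$-part of the cyclic sum is
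\[
-\tfrac\kappa2|y|^2+\kappa\inner{y}{c}+\inner{\beta(\xi)}{u-\kappa c}-\kappa\inner{a_p}{c}.
\]
By \eqref{eq:beta}, the whole cyclic sum equals
\begin{equation}\label{eq:cycle}
\psi(\xi)-\frac\kappa2|y-c|^2-\frac12\sum_{j=0}^p\|s_{j+1}-s_j\|^2,\qquad s_{p+1}=s_0.
\end{equation}

\emph{$S$ is $p$-cyclically monotone for large $L$.} We classify lists of $N$ elements of $S$ by their centres.
\begin{itemize}
\item The centres run through one of the three polygons in order. After a shift, the sum is \eqref{eq:cycle} with $(y,s_0)\in K$. It is at most $\psi(\xi)-\frac12\|\xi-(y,s_0)\|^2\leq0$.
\item The centres coincide. For $S_0,\ldots,S_{p-1}$, use \eqref{eq:rot} and the cyclical monotonicity of the identity of $Y$. For $S_p$, let $\xi_j$ be the parameters and $\Delta=\sum_j\|\xi_{j+1}-\xi_j\|^2$. Without $r$, the sum is at most $-\delta\Delta$ for a constant $\delta>0$, because $D$ is symmetric positive definite. The term $r$ adds $\kappa\sum_j\inner{r(\xi_{j+1})-r(\xi_j)}{c_j-c_0}=O(1/L)\Delta$.
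\item In each of the finitely many remaining cases, the sum \eqref{eq:rot} of the centres is a fixed negative multiple of $L^2$. The actual sum differs from it by $O(L)$, uniformly.
\end{itemize}

\emph{The polar omits $B\setminus K$.} Let $\xi=(c,s)\in B\setminus K$, and let $\xi^*=(Ac+e,s')$ be an arbitrary vector. Follow $(\xi,\xi^*)$ by the elements of $S_1,\ldots,S_p$ with $Y$-component $s$, the last one with parameter $\xi$. By \eqref{eq:cycle}, the cyclic sum is $\psi(\xi)+\inner{a_1^l-c}{e}$. For large $L$, the triangle $\co\{a_1^1,a_1^2,a_1^3\}$ contains the unit disc. Hence, for some $l$, this sum is at least $\psi(\xi)>0$, and $(\xi,\xi^*)\notin S^{\mu_p}$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{A} E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, in \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., 1970, 1--9.
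\bibitem{BBBRW} S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich and X. Wang, Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative, \emph{Nonlinear Anal.} 66 (2007), 1198--1223.
\bibitem{BW} H. H. Bauschke and X. Wang, An explicit example of a maximal 3-cyclically monotone operator with bizarre properties, \emph{Nonlinear Anal.} 69 (2008), 2875--2891.
\bibitem{BC19} O. Bueno and J. Cotrina, Remarks on $p$-cyclically monotone operators, \emph{Optimization} 68 (2019), 2071--2087.
\bibitem{BC} O. Bueno and J. Cotrina, On the construction of maximal $p$-cyclically monotone operators, \emph{J. Convex Anal.} 28 (2021), 1171--1186. Numbering as in arXiv:1912.02865.
\bibitem{R66} R. T. Rockafellar, Characterization of the subdifferentials of convex functions, \emph{Pacific J. Math.} 17 (1966), 497--510.
\bibitem{R70} R. T. Rockafellar, On the maximal monotonicity of subdifferential mappings, \emph{Pacific J. Math.} 33 (1970), 209--216.
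\end{thebibliography}
\end{document}
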